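# Iteration complexity of deterministic multipoint methods for monotone nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many iterations a deterministic black-box method needs to solve a monotone nonlinear complementarity problem (NCP) when each iteration may evaluate the map, and all its derivatives, at $Q$ points. Consider normalized Lipschitz problems in $n$ variables, with $n$ large, $Q\le e^{cn}$ for a small absolute constant $c$, and target residual $\varepsilon\le n^{-7}$. The optimal worst-case number of iterations is, within absolute constant factors,

$$\min\{n,\ (n/\log(nQ))^2\}\,\log(1/\varepsilon).$$

Thus $e^{\sqrt n}$ points per iteration save only a constant factor over a single point, and this threshold is sharp. The same formula holds for minimizing a Lipschitz convex function on the Euclidean ball when $\varepsilon\le1/n$. For deterministic convex minimization on the cube with $\varepsilon\le 1/32$, the exponent $1/3$ in Nemirovski's parallel lower bound is raised to $1$.

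*Keywords:* Nonlinear complementarity problem; Continuation method; Smoothing; Parallel complexity

## 1. Introduction

For a map $f:\mathbb R^n\to\mathbb R^n$, the problem $NCP[f]$ asks for an $x$ with

$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0.$$

The quality of an approximate solution is measured by the residual $r(x)=\|\min\{x,f(x)\}\|$.

Chen, Harker and Pınar [1] smooth the normal map of this problem with the density-based functions of Chen and Mangasarian [2]. They follow the resulting trajectory by Newton steps and line searches. They give conditions under which the trajectory of a monotone problem leads to a solution, but no bound on the number of iterations.

Bounds of order $\sqrt n\log(1/\varepsilon)$ are known for a smoothing method in linear programming [3], and for an interior point method when $f$ satisfies a scaled Lipschitz condition [4]. For a general monotone map, cutting plane methods need order $n\log(1/\varepsilon)$ iterations [5]. One may hope to close this gap by doing more in each iteration. A method could use Jacobians, try many step lengths, follow many trajectories at once, or smooth $f$ itself with a density and a quadrature rule.

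The following model covers all of these. A *$Q$-point method* chooses at most $Q$ points in each iteration, as a deterministic function of what it has seen. It is told the germ of the unknown map at each point, and hence the value and all existing derivatives. It finally returns a point. Its arithmetic is unrestricted.

Nemirovski [6] raised the question of what $Q$ points can save in convex minimization. On the cube he proved a lower bound of order $(n/\log(2nQ))^{1/3}\log(1/\varepsilon)$, against the upper bound $n\log(1/\varepsilon)$. His argument was extended to randomized methods and other norms in [7,8]. For polynomial $Q$, Bubeck et al. [9] obtained a lower bound of about $\sqrt n$ on the Euclidean ball. A nearly linear lower bound follows from [10], but only at exponentially small accuracy. On the other side, smoothing by random sampling needs a sublinear number of iterations at moderate accuracy [9,11,12].

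This paper settles the deterministic question at high accuracy. Put

$$k=\log(nQ),\qquad N=\min\{n,\ (n/k)^2\}.$$

Throughout, we assume:

**(A)** $n\ge n_0$ and $k\le2^{-16}n$, where $n_0\ge2^{24}$ is a sufficiently large absolute constant.

Let $\mathcal M_n$ be the class of monotone, 1-Lipschitz maps $f$ such that $\|f(0)\|\le1$ and $NCP[f]$ has a solution of norm at most 1. The main result, Theorem 5, states that for $\varepsilon\le n^{-7}$ the best $Q$-point method needs $\Theta(N\log(1/\varepsilon))$ iterations in the worst case to achieve $r(x)\le\varepsilon$ on $\mathcal M_n$.

Section 2 shows how to build a difficult convex function from a probability distribution. Section 3 derives lower bounds for convex minimization. Section 4 transfers the Euclidean bound to the NCP by smoothing with a density of finite support. Section 5 gives a method that attains this bound.

The following notation is used. $\|\cdot\|$ is the Euclidean norm, $B$ is its closed unit ball, and $\mathbf 1$ is the vector of ones. Logarithms are natural unless a base is shown. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. A tilde on these symbols hides logarithmic factors.

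## 2. Construction of a convex function from a distribution

As in [5,6], the difficult function is a maximum of affine functions, chosen while the method runs. Later affine functions must not change earlier answers. We arrange this by setting the value at each new point according to a quantile of a random affine function.

A *ceiling* is a pair $(z,U)\in\mathbb R^n\times\mathbb R$. A finite nonempty set of ceilings defines the convex function

$$h(g)=\max_{(z,U)}\,(g^Tz-U).$$

The *piece* with slope $g$ is the affine function $\ell(z)=g^Tz-h(g)$. It is the highest affine function with this slope that satisfies $\ell(z)\le U$ for all current ceilings. Ceilings are never removed, so $h$ only increases. A piece is not changed once it has been created.

Fix a symmetric probability distribution $\nu$ of slopes and a margin $\delta>0$, and put $\alpha=1/(16nQ)$. A nonempty set $Z$ of at most $Q$ points is processed as follows.

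**Basic step:**

(i) For each $z\in Z$, let $W_z$ be the largest $W$ with $\nu\{g:\ g^Tz-h(g)\ge W\}\ge\alpha$. Put

$$A_z=\{g\in\operatorname{supp}\nu:\ g^Tz-h(g)\ge W_z\}.$$

(ii) For each $z\in Z$, choose a slope in $A_z$ and create the piece with that slope.

(iii) Add the ceilings $(z,W_z-\delta)$ for $z\in Z$.

**Proposition 1.** *The basic step has the following properties.*

1. *$\nu(A_z)\ge\alpha$, and the piece created for $z$ is at least $W_z$ at $z$.*
2. *Every piece created in a later step is at most $W_z-\delta$ at $z$.*
3. *Part (iii) increases $h(g)$ by at most $\delta$, except on a set of $\nu$-measure at most $1/(16n)$.*
4. *If $\nu\{h\le a\}\ge3/4$ at this or any later time, then $W_z\ge-a$.*

**Proof.** Result (1) is the definition of $A_z$. Result (2) follows from the ceiling added in (iii).

By the maximality of $W_z$, the set $\{g:\ g^Tz-h(g)>W_z\}$ has measure at most $\alpha$. Outside the union of these sets, $g^Tz-(W_z-\delta)\le h(g)+\delta$ for all $z\in Z$. This proves Result (3).

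By symmetry, $\nu\{g^Tz\ge0\}\ge1/2$. Under the hypothesis of Result (4), we therefore have $g^Tz-h(g)\ge-a$ with probability at least $1/4\ge\alpha$. □

One basic step is performed for each iteration of the method, with $Z$ the set of points it chooses. In iteration $t$, the method is answered as if the function were $F_t$, the maximum of all pieces created in the first $t$ steps.

By Results (1) and (2), the final maximum $F$ agrees with $F_t$ near each point of iteration $t$. The simulated run is therefore the true run on $F$. The point returned by the method is treated as one more iteration, and a run that stops early is padded with arbitrary points.

It remains to choose the slopes so that all pieces are low at a common point. For the following two distributions, a typical vector is close to all the sets $A_z$ at once.

**Example 1.** Normal distribution (infinite support). Let $\gamma$ be the centered normal distribution with covariance $I/n$. For every closed set $A$ and every $\tau>0$ (see [13]),

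$$\gamma(A)\,\gamma\{g:\operatorname{dist}(g,A)>\tau\}\le\exp(-n\tau^2/4).\tag{1}$$

**Example 2.** Sparse distribution (finite support). Let $\nu$ be the distribution of the average of $L$ independent uniform draws from the $2n$ signed coordinate vectors. In a product of $L$ probability spaces, the points at Hamming distance at least $t$ from a set of measure $a$ have measure at most $a^{-1}\exp(-t^2/L)$ [14, Proposition 2.1.1]. Changing one draw moves the average by at most $2/L$ in the $\ell_1$ norm. Hence, for $A\subseteq\operatorname{supp}\nu$,

$$\nu(A)\,\nu\{g:\operatorname{dist}_1(g,A)>1/8\}\le\exp(-L/256).\tag{2}$$

## 3. Lower bounds for convex minimization

### 3.1. One phase with the normal distribution

In Sections 3.1 and 3.2, we take $\nu=\gamma$ and fix an integer $T$ with $1\le T\le2^{-24}N$. We put

$$\delta=\frac1{64T},\qquad \tau=4\sqrt{k/n}\le\frac1{16}.$$

A *phase* consists of $T$ basic steps. The lists $V$ and $Y$ below will record the slopes of earlier phases. Two devices from discrepancy theory are used to control them: the freezing of constraints of Lovett and Meka [15], and the hyperbolic cosine potential of Spencer [16].

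**Proposition 2.** *Suppose that the initial ceilings satisfy $\gamma\{h\le0\}\ge7/8$. Let $V$ be a finite list of vectors of norm at most 1 with $\sum_{w\in V}\|w\|^2\le2T$. Let $Y$ be a list of at most $n^2Q$ vectors of norm at most $\tau$. Against any $Q$-point method, $T$ basic steps can be performed, with some additional ceilings, so that the following statements hold for some $c$ with $\|c\|\le2\sqrt T$.*

1. *Every slope chosen in step $t$ has the form $v_t+y$, where $\|v_t\|\le2$ and $\|y\|\le\tau$. The vector $v_t$ is common to the step, and $y$ is called a correction.*
2. *Every new piece is at most $-1/4$ at $c$.*
3. *$|w^Tc|\le3$ for every $w$ in $V$ or $Y$.*
4. *$W_z\ge-1/32$ for every point $z$ of the phase.*
5. *At the end of the phase, $\gamma\{g:\ h(g)-g^Tc\le1/16\}\ge3/4$.*

**Proof.** We construct points $c_1=0,c_2,\dots,c_{T+1}$ and take $c=c_{T+1}$. Just before step $t$, the ceiling $(c_t,0)$ is added.

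Call $w\in V$ *frozen* at time $t$ if $|w^Tc_t|\ge1$. Let $P_t$ be the orthogonal projection onto the subspace orthogonal to all frozen vectors and to all $v_i,u_i$ with $i<t$. Once $v_t$ has been chosen, set

$$u_t=P_tv_t,\qquad c_{t+1}=c_t-u_t.$$

A frozen vector stays frozen, and its inner product with $c_t$ no longer changes.

Let $Y_t$ consist of $Y$ and the corrections created before step $t$. For $y\in Y$, put $S_y(t)=y^Tc_t$. For a correction $y$ created in step $i$, put $S_y(t)=y^T(c_t-c_{i+1})$. Define

$$\beta=32k,\qquad \kappa=\frac{\beta^2\tau^2}{2n}=\frac{2^{13}k^3}{n^2},\qquad \Psi_t=\sum_{y\in Y_t}\cosh(\beta S_y(t)).$$

*Choice of the slopes.* After part (i) of step $t$, we claim that some vector $v$ satisfies the following four conditions.

(a) $\|v\|\le2$. Moreover, $\|P_tv\|^2\ge1/2$ if $\operatorname{rank}P_t\ge3n/4$.

(b) Both $v$ and $-v$ are within distance $\tau$ of every $A_z$.

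(c) $\sum_{w\in V}(w^TP_tv)^2\le16T/n$.

(d) $\sum_{y\in Y_t}\cosh(\beta S_y(t))\cosh(\beta y^TP_tv)\le e^{8\kappa}\Psi_t$.

Draw $v$ from $\gamma$. Condition (a) fails with probability at most $1/4+32/n$, by the inequalities of Markov and Chebyshev. By (1), condition (b) fails with probability at most $2Q\alpha^{-1}(nQ)^{-4}\le32/n^3$. The sum in (c) has mean at most $2T/n$, so (c) fails with probability at most $1/8$.

The sum in (d), minus $\Psi_t$, is nonnegative and has mean at most $(e^\kappa-1)\Psi_t$. Since $1+8(e^\kappa-1)\le e^{8\kappa}$, condition (d) fails with probability at most $1/8$. These probabilities add up to less than 1, which proves the claim.

Fix such a $v$, and let $v_t=\pm v$ with an independent fair sign. For each $z$, choose a slope in $A_z$ within distance $\tau$ of $v_t$. This gives Result (1). The $u_t$ are mutually orthogonal, so $\|c\|\le2\sqrt T$.

*Choice of the signs.* The construction is now a function of $T$ fair signs. By (c),

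$$\mathbb E\sum_{w\in V}(w^Tc)^2\le16T^2/n.$$

The average of $\cosh(a+b)$ and $\cosh(a-b)$ is $\cosh a\cosh b$. Thus (d) shows that the conditional mean of $\Psi_{t+1}$ is at most $e^{8\kappa}\Psi_t+Q$. Since $8\kappa T\le k$,

$$\mathbb E\,\Psi_{T+1}\le e^{k}(n^2Q+TQ)\le2n^3Q^2.$$

If some $|S_y(T+1)|$ exceeds $1/8$, then $\Psi_{T+1}\ge\cosh(4k)\ge(nQ)^4/2$. By Markov's inequality, with probability at least $1-128T^2/n^2-4/n>0$ we have

$$\sum_{w\in V}(w^Tc)^2\le n/8,\qquad |S_y(T+1)|\le1/8\quad\text{for all }y\in Y_{T+1}.\tag{3}$$

Fix signs for which (3) holds.

*Results (2) and (3).* By (3), at most $n/8$ vectors are ever frozen. Hence $\operatorname{rank}P_t\ge n-n/8-2T\ge3n/4$, and $\|u_t\|^2\ge1/2$ for all $t$.

Let $\ell$ be a piece of step $t$ with slope $v_t+y$. The ceiling $(c_t,0)$ gives $\ell(c_t)\le0$. Since $u_i$ is orthogonal to $v_t$ for $i>t$,

$$\ell(c)\le(v_t+y)^T(c-c_t)=-\|u_t\|^2-y^Tu_t+S_y(T+1)\le-\tfrac12+2\tau+\tfrac18\le-\tfrac14.$$

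For $w\in V$, the number $w^Tc_t$ changes by at most 2 in one step, and it stops changing once its absolute value reaches 1. Hence $|w^Tc|\le3$. For vectors in $Y$, Result (3) follows from (3).

*Results (4) and (5).* For $g$ drawn from $\gamma$, the variables $g^Tu_t$ are independent and centered, with variances at most $4/n$. Kolmogorov's maximal inequality gives

$$\gamma\Big\{\max_{t\le T+1}|g^Tc_t|>1/64\Big\}\le2^{14}T/n\le1/16.$$

Discard this set, the set where initially $h>0$, and the $T$ exceptional sets of Result (3) of Proposition 1. The remaining set has measure at least $3/4$. On it, the final $h$ satisfies $h\le1/64+T\delta=1/32$, and $|g^Tc|\le1/64$. This proves Result (5). Result (4) follows from Result (4) of Proposition 1. □

### 3.2. Repetition of phases

The next result shows that each further phase costs only a constant factor in accuracy.

**Proposition 3.** *Let $J\ge1$ be an integer, $s=2^{-14(J-1)}$ and $\rho=s/(384T)$. Consider $JT$ iterations of a $Q$-point method that is told the restriction of the unknown function to the ball of radius $\rho$ about each chosen point. There exist a convex 3-Lipschitz function $F$ on $\mathbb R^n$ and a point $z^*$ with $\|z^*\|\le3\sqrt T$ such that*

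$$F(z)\ge F(z^*)+3s/32$$

*for every point $z$ chosen in the run on $F$.*

**Proof.** Put $\theta=2^{-7}$. Phase $j$, for $j=0,\dots,J-1$, has an origin $o_j$ and a level $\lambda_j$. It is carried out in local units, in which a point $z$ becomes $(z-o_j)/\theta^j$ and a value $U$ becomes $(U-\lambda_j)/\theta^{2j}$. A local slope $g$ is thus the true slope $\theta^jg$. All earlier pieces and ceilings are retained.

We start with $o_0=0$, $\lambda_0=0$ and the single ceiling $(0,0)$. If Proposition 2 produces the point $c^j$ in phase $j$, we set

$$o_{j+1}=o_j+\theta^jc^j,\qquad \lambda_{j+1}=\lambda_j-\theta^{2j}/16.$$

*The hypotheses of Proposition 2 hold in each phase.* In phase $j$, let $V$ consist of the vectors $2^{-i}v_t$, and $Y$ of the vectors $2^{-i}y$. Here $v_t$ and $y$ run over the common vectors and the corrections of phase $j-i$, in the local units of that phase, and $1\le i\le\min\{j,n\}$. The norm bounds hold, $\sum_{w\in V}\|w\|^2\le4T/3$, and $Y$ has at most $nTQ\le n^2Q$ members.

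In phase 0, we have $h=0$ initially. Let $G$ be the closed convex set in Result (5) of Proposition 2 at the end of phase $j$. In the units of phase $j+1$, the same ceilings define the function

$$\theta^{-2}\big[h(\theta g)-\theta g^Tc^j-1/16\big],$$

which is nonpositive exactly on $\theta^{-1}G$.

The set $G$ contains $B/(2\sqrt n)$. Otherwise it would lie in a half-space of $\gamma$-measure less than $0.7$. By convexity,

$$\theta^{-1}G\supseteq G+\frac{127}{2\sqrt n}\,B.$$

By (1), this set has measure greater than $7/8$, as required.

*The answers are consistent.* Let $F$ be the maximum of all pieces. Every piece is 3-Lipschitz. At a chosen point of phase $j$, every later piece lies below that point's own piece by at least $\delta\theta^{2j}\ge6\rho$. Later pieces therefore do not change the maximum on the ball of radius $\rho$ about that point.

*The gap.* Take $z^*=o_J$, so that $\|z^*\|\le2\sqrt T/(1-\theta)\le3\sqrt T$. Let $g$ be a local slope of phase $j$. Then

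$$|g^Tc^{j+i}|\le6\cdot2^i\qquad(1\le i<J-j).$$

For $i\le n$, this follows from Result (3) of Proposition 2. For $i>n$, it follows from $\|g\|\,\|c^{j+i}\|\le6\sqrt T$. In local units, the value at $z^*$ of a piece of phase $j$ is therefore at most

$$-\tfrac14+6\sum_{i\ge1}(2\theta)^i\le-\tfrac18.$$

Its true value is at most $\lambda_j-\theta^{2j}/8$. This bound increases with $j$, so $F(z^*)\le\lambda_{J-1}-s/8$.

A point chosen in phase $j$ has $F(z)\ge\lambda_j-\theta^{2j}/32$. This bound decreases with $j$, so $F(z)\ge\lambda_{J-1}-s/32$. □

**Theorem 1.** *Assume (A). Suppose that a $Q$-point method minimizes every convex 1-Lipschitz function over $B$ within $\varepsilon$. Its worst-case number of iterations is*

1. *$\Omega(\min\{\varepsilon^{-2},N\})$ if $\varepsilon\le1/100$;*
2. *$\Omega(N\log(1/\varepsilon))$ if $\varepsilon\le1/n$.*

**Proof.** Apply the method to $F(3\sqrt T\,x)/(9\sqrt T)$. By Proposition 3, a method with fewer than $JT$ iterations can be forced to make an error of at least $s/(96\sqrt T)$.

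For Result (1), take $J=1$ and $T=\lfloor\min\{(97\varepsilon)^{-2},2^{-24}N\}\rfloor$.

For Result (2), take $T=\lfloor2^{-24}N\rfloor$ and $J=1+\lfloor\log_2(1/\varepsilon)/28\rfloor$. Then $s\ge\varepsilon^{1/2}$ and $96\sqrt T<\varepsilon^{-1/2}$. □

### 3.3. The cube

The distribution of Example 2 gives a bound that already holds at constant accuracy.

**Theorem 2.** *Assume (A), and let $\varepsilon\le1/32$. Suppose that a $Q$-point method minimizes over $[-1,1]^n$, within $\varepsilon$, every convex function that is 1-Lipschitz in the $\ell_\infty$ norm. Its worst-case number of iterations is*

$$\Omega\Big(\frac n{\log(nQ)}\log\frac1\varepsilon\Big).$$

**Proof.** Let $L=\lceil1024k\rceil$, $T=\lfloor n/(32L)\rfloor\ge1$, $\delta=1/(8T)$ and $\theta=1/32$. We prove the following claim by induction on $J$.

*Claim.* For $JT$ iterations of any $Q$-point method, there are a convex function $F$, a point $z^*$ and a number $w\in[-1/2,-1/8]$ such that:

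- $F$ is 1-Lipschitz in $\ell_\infty$ and $F(0)\le0$;
- $F\ge w$ at all chosen points;
- $\|z^*\|_\infty\le2$ and $F(z^*)\le w-\theta^{2(J-1)}/8$.

Let $J=1$. Start with the ceiling $(0,0)$, use the distribution of Example 2, and include the function $\|z\|_\infty-2$ in the maximum from the outset.

In step $t$, consider $L$ random draws with average $v_t$. By (2), with probability at least $1-16/n^3$, every $A_z$ contains a slope within $\ell_1$ distance $1/8$ of $v_t$. Call a draw *repeated* if its coordinate has occurred before, in this or an earlier step. Each draw is repeated with probability at most $TL/n\le1/32$. Hence at most $L/8$ draws are repeated, with probability at least $3/4$. Fix draws with both properties, and choose the nearby slopes.

After $T$ steps, let $c_i$ be minus the sign of the first draw of coordinate $i$, and let $c_i=0$ if there is no such draw. Then $v_t^Tc\le-3/4$ for all $t$. Since $h\ge0$, the resulting maximum $F^0$ satisfies $F^0(c)\le-5/8$ and $F^0(0)\le0$.

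By Proposition 1, we have $h\le T\delta=1/8$ with probability at least $15/16$. Therefore

$$F^0(z)\ge\max\{-1/8,\ \|z\|_\infty-2\}\tag{4}$$

at all chosen points. The claim holds with $z^*=c$ and $w=-1/8$.

Now let $J>1$. Construct $F^0$ and $c$ from the first $T$ iterations, and look for $F$ in the form

$$F(z)=\max\Big\{F^0(z),\ -\tfrac38+\theta^2F'\big((z-c)/\theta\big)\Big\}.$$

If $F'$ is 1-Lipschitz and $F'(0)\le0$, the second term is at most $-3/8+\theta(\|z\|_\infty+1)$. This is strictly below the right side of (4), so the answers in the first $T$ iterations do not depend on $F'$. The remaining iterations form a $Q$-point method for $F'$.

Take $F'$, $z'$ and $w'$ from the induction hypothesis, and put $z^*=c+\theta z'$ and $w=-3/8+\theta^2w'$. Then $F\ge w$ at all chosen points, and the second term satisfies the required bound at $z^*$. So does the first, because $F^0(z^*)\le-5/8+2\theta=-9/16$. The other requirements are immediate, and the claim follows.

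Finally, apply the method to $F(2x)/2$. With fewer than $JT$ iterations, its error can be forced to be at least $\theta^{2(J-1)}/16$. The largest $J$ for which this exceeds $\varepsilon$ is $\Omega(\log(1/\varepsilon))$. □

These functions vary by at most 2 on the cube. After rescaling, they belong to the class studied in [6].

## 4. Application to the nonlinear complementarity problem

We now turn the function of Proposition 3 into a smooth monotone map. A density with finite support is used, so that an evaluation of the smoothed function reveals only local information about $F$. Local smoothing has been used for lower bounds in this way before; see [17].

**Theorem 3.** *Assume (A), and let $\varepsilon\le n^{-7}$. A $Q$-point method that returns a point with $r(x)\le\varepsilon$ for every $f\in\mathcal M_n$ needs $\Omega(N\log(1/\varepsilon))$ iterations in the worst case. The bound already holds for maps that are gradients of $C^\infty$ strongly convex functions, with modulus depending on $n$ and $\varepsilon$.*

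**Proof.** Use Proposition 3 with $T=\lfloor2^{-24}N\rfloor$ and $J=1+\lfloor\log_2(1/\varepsilon)/294\rfloor$. Then $s\ge\varepsilon^{1/21}$.

Fix a symmetric $C^\infty$ density $d$ supported on $[-1,1]$. Let $p$ be its plus-smooth function, obtained by integrating $d$ twice [1,2]. The function $p$ is smooth, convex and nondecreasing, and $p(t)=\max\{t,0\}$ for $|t|\ge1$.

Let $\xi$ have $n$ independent components with density $d$, and put $u=sn^{-3/2}$ and $\mu=s/(16n)$. For a convex 3-Lipschitz function $F$, define

$$\varphi(z)=\mathbb E\,F(z+u\xi)+4p\big(\|z\|-\sqrt n-1\big)+\frac\mu2\|z\|^2 .$$

The first term differs from $F$ by at most $3s/n$. Each of its second partial derivatives is at most $3u^{-1}\int|d'|$ in absolute value. The second term has a Hessian of norm $O(1)$. Hence $\varphi$ is $C^\infty$ and

$$\mu I\preceq\nabla^2\varphi\preceq HI,\qquad H=Cn^{5/2}/s,$$

for an absolute constant $C$.

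The radial derivative of $\varphi$ is positive when $\|z\|\ge\sqrt n+2$. The minimizer $z^\circ$ of $\varphi$ therefore satisfies $\|z^\circ\|\le2\sqrt n$. Define

$$z=4nx-2\sqrt n\,\mathbf 1,\qquad f(x)=\frac{\nabla\varphi(z)}{4nH}.$$

The map $f$ is 1-Lipschitz and strongly monotone with modulus $\mu/H$. The point $x^\circ$ corresponding to $z^\circ$ satisfies $x^\circ\ge0$, $\|x^\circ\|\le1$ and $f(x^\circ)=0$. Thus $\|f(0)\|\le1$ and $f\in\mathcal M_n$.

Since $\|u\xi\|\le s/n\le\rho/2$, the germ of $f$ at $x$ is determined by the restriction of $F$ to $z+\rho B$. A method for $NCP[f]$ is therefore a method of the kind considered in Proposition 3.

Suppose that it uses fewer than $JT$ iterations. Take $F$ and $z^*$ from Proposition 3. Let $x$ be the returned point, and let $z$ correspond to $x$. Since $\|z^*\|\le\sqrt n$,

$$\frac H2\|z-z^\circ\|^2\ge\varphi(z)-\varphi(z^*)\ge\frac{3s}{32}-\frac{6s}n-\frac s{32}\ge\frac s{32}.$$

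It follows that $\|x-x^\circ\|=\Omega(sn^{-9/4})$.

Put $m=\min\{x,f(x)\}$. The point $x-m$ is the projection of $x-f(x)$ onto the nonnegative orthant, so $(f(x)-m)^T(x^\circ-x+m)\ge0$. Consequently,

$$\frac\mu H\|x-x^\circ\|^2\le f(x)^T(x-x^\circ)\le m^T\big(f(x)+x-x^\circ\big)\le2\,r(x)\,\|x-x^\circ\|.$$

Hence $r(x)=\Omega(s^3n^{-23/4})$. For $n\ge n_0$, this gives $r(x)>s^3n^{-6}\ge\varepsilon^{1/7}\varepsilon^{6/7}=\varepsilon$, a contradiction. □

Theorem 3 covers deterministic continuation methods for every choice of density, homotopy parameters, predictor and corrector. It also covers methods that use at most $b$ random bits in total, with $2^bQ$ in place of $Q$ in (A) and in $N$. Indeed, all $2^b$ runs can be performed side by side, and the proof then gives one map on which every run fails.

## 5. Proposed algorithm and matching upper bound

We construct a small set of points that meets the interior of every large convex subset of a given convex body. Such sets are weak nets in the sense of discrete geometry. Matoušek [18] showed that, in general, a weak net for subsets of a fixed small measure may need $e^{\Omega(\sqrt n)}$ points.

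### 5.1. Depth of an average

A point is *$q$-deep* in a convex body $K$ if every closed half-space containing it contains at least a fraction $q$ of the volume of $K$.

The proof of the next lemma compares depth with the Cramér transform. Sharper comparisons of this kind are in [19], and a related moment estimate is in [20]. We use Fradelizi's inequality [21]: a log-concave density on $\mathbb R^n$ is nowhere larger than $e^n$ times its value at its mean.

**Lemma 1.** *Let $j\ge1$ be an integer. With probability at least $1/2$, the average $\bar X$ of $2j$ independent uniform points of a convex body $K$ is $q$-deep in $K$, where $q=3^{-4}\exp(-12n/j)$.*

**Proof.** Let $X$ be uniform in $K$, and put

$$\Lambda(\xi)=\log\mathbb E\,e^{\xi^TX},\qquad \Lambda^*(y)=\sup_\xi\,\big(\xi^Ty-\Lambda(\xi)\big).$$

Fix $y$ in the interior of $K$. The supremum is attained at some $\xi$, and the distribution of $X$ reweighted by $e^{\xi^TX-\Lambda(\xi)}$ has mean $y$.

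Let $d_i$ and $\tilde d_i$ be the densities of the average of $i$ independent points under the original and the reweighted distribution. They are log-concave, and

$$\tilde d_i(y)=e^{i\Lambda^*(y)}d_i(y).$$

An average of $2j$ points is the midpoint of two independent averages of $j$ points. Hence, by Fradelizi's inequality,

$$\tilde d_{2j}(y)\le2^n\sup\tilde d_j\le(2e)^n\tilde d_j(y).$$

Equivalently, $e^{j\Lambda^*(y)}d_{2j}(y)\le(2e)^nd_j(y)$. Integration over $y$ gives $\mathbb E\,e^{j\Lambda^*(\bar X)}\le(2e)^n$. By Markov's inequality, $\Lambda^*(\bar X)\le3n/j$ with probability at least $1/2$.

It remains to show that an interior point $y$ is $3^{-4}e^{-4\Lambda^*(y)}$-deep. Fix a unit vector $a$. The function $S(t)=\Pr\{a^T(X-y)\ge t\}$ is continuous and log-concave. Put $\sigma=S(0)\in(0,1)$, choose $b>0$ with $S(-b)=\sqrt\sigma$, and let $\lambda=\log(1/\sigma)/(4b)$.

Log-concavity gives $S(t)\le\sigma e^{-2\lambda t}$ for $t\ge0$. Splitting the following integral at $-b$ and $0$, we obtain

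$$e^{-\Lambda^*(y)}\le\mathbb E\,e^{\lambda a^T(X-y)}=\int_{-\infty}^\infty\lambda e^{\lambda t}S(t)\,dt\le\sigma^{1/4}+\sigma^{1/2}+\sigma\le3\sigma^{1/4}.\qquad\square$$

### 5.2. Choice of the evaluation points

**Proposition 4.** *There is an absolute constant $C_1\ge1$ with the following property. For every convex body $K\subset\mathbb R^n$ and every real $m$ with $1\le m\le n$, there is a set $Z\subset K$ of at most $\exp(C_1\sqrt{nm})$ points that meets the interior of every closed convex $K'\subseteq K$ with $\operatorname{vol}K'\ge e^{-m}\operatorname{vol}K$.*

**Proof.** Let $\pi$ be the uniform distribution on $K$. Take $j=\lceil\sqrt{n/m}\,\rceil$, let $q$ be as in Lemma 1, and put $\eta=qe^{-m}/4$. Note that $n/j\le\sqrt{nm}$ and $jm\le2\sqrt{nm}$.

*A finite family of half-spaces.* By John's theorem, we may assume that $B\subseteq K\subseteq nB$. Since $K$ has width at least 2 in every direction, a hyperplane section of area $A$ forces $\operatorname{vol}K\ge2A/n$. A slab of width $w$ therefore has $\pi$-measure at most $nw/2$.

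Put $\omega=\eta/(2n^2)$. Let $\mathcal H$ consist of the half-spaces $\{a'^Tx\le b'\}$, where $a'$ belongs to an $\omega$-net of the unit sphere with at most $(3/\omega)^n$ points, and $b'\in[-2n,2n]$ is a multiple of $n\omega$. Then $\log|\mathcal H|=O(n^2)$.

Given $D=\{a^Tx\le b\}$ with $\|a\|=1$ and $|b|\le n$, choose $a'$ within $\omega$ of $a$ and $b'\in[b+n\omega,b+2n\omega]$. The resulting $D'\in\mathcal H$ satisfies

$$D\cap K\subseteq D',\qquad \pi(D'\setminus D)\le3n^2\omega/2\le\eta.\tag{5}$$

*The set $Z$.* Let $\mathcal F$ be the family of sets of measure at least $e^{-m}$ obtained by intersecting $K$ with at most $2m/q$ members of $\mathcal H$. Then $\log|\mathcal F|=O(n^3/q)$.

Fix $K''\in\mathcal F$. With probability at least $e^{-2jm}$, all of $2j$ independent uniform points of $K$ lie in $K''$. By Lemma 1, their average is therefore $q$-deep in $K''$ with probability at least $e^{-2jm}/2$.

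Take $\lfloor2e^{2jm}\log|\mathcal F|\rfloor+1$ independent averages. By the union bound, with positive probability they include a $q$-deep point of every member of $\mathcal F$. Fix such a set $Z$. Its size is $O(n^3e^{16\sqrt{nm}})$, which is at most $\exp(C_1\sqrt{nm})$.

*The set $Z$ meets the interior of $K'$.* Start with $K''=K$. As long as some member of $\mathcal H$ contains $K'$ and removes at least a fraction $q/2$ of $K''$, intersect $K''$ with it. Since $K''\supseteq K'$ throughout, this stops after at most $2m/q$ steps. Hence $K''\in\mathcal F$.

Let $z\in Z$ be $q$-deep in $K''$. Suppose on the contrary that $z$ is not interior to $K'$. Then some half-space $D\supseteq K'$ has $z$ on its boundary. The half-space $D'$ of (5) contains $K'$, so

$$q\,\pi(K'')\le\pi(K''\setminus D)\le\pi(K''\setminus D')+\eta\le\tfrac34\,q\,\pi(K'').$$

This is a contradiction. □

The set $Z$ depends only on $K$ and $m$, so it can be used by a deterministic method.

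### 5.3. The algorithm

If $\log Q\ge C_1\sqrt n$, put $m=(\log Q)^2/(C_1^2n)$ and let $Z(K)$ be the set of Proposition 4. It has at most $Q$ points.

Otherwise, let $Z(K)$ consist of the centroid of $K$, and put $m=1/3$. Grünbaum's theorem [22] states that a half-space whose boundary passes through the centroid contains at most a fraction $1-1/e<e^{-1/3}$ of the volume.

In both cases, $n/m=O(N)$.

**Multipoint cutting method:**

*Step 0:* Set $K=\{x\ge0:\ \|x\|\le1\}$, and write $g(x)=f(x)+\varepsilon x/2$.

*Step 1:* Evaluate $f$ at all points of $Z(K)$. If one of them has $r(x)\le\varepsilon$, return it.

*Step 2:* Replace $K$ by $\{y\in K:\ g(x)^T(y-x)\le0\text{ for all }x\in Z(K)\}$. Go to Step 1.

**Theorem 4.** *Assume (A), and let $\varepsilon\le1/2$. For every $f\in\mathcal M_n$, the multipoint cutting method stops within $O(N\log(1/\varepsilon))$ iterations. It uses only values of $f$ on the nonnegative orthant. The same number of iterations suffices to minimize a convex 1-Lipschitz function over $B$ within $\varepsilon$.*

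**Proof.** Let $K_0$ be the initial set. Since $g$ is continuous and strongly monotone, $NCP[g]$ has a unique solution $\hat x$. If $x^*$ solves $NCP[f]$, then $g(\hat x)^T(x^*-\hat x)\ge0$ and $f(\hat x)^T(\hat x-x^*)\ge0$. Adding these gives $\hat x^T(x^*-\hat x)\ge0$. Hence $\|\hat x\|\le\|x^*\|$, and $\hat x\in K_0$.

We have $r(x)\le\varepsilon/2+2\|x-\hat x\|$. A point $x\in K_0$ with $r(x)>\varepsilon$ therefore satisfies

$$g(x)^T(x-\hat x)\ge\frac\varepsilon2\|x-\hat x\|^2\ge\frac{\varepsilon^3}{32}.$$

In particular, $g(x)\ne0$. Since $\|g\|\le3$ on $K_0$, the cut at $x$ retains the set $\hat x+\sigma(K_0-\hat x)$, where $\sigma=\varepsilon^3/192$. Thus $\operatorname{vol}K\ge\sigma^n\operatorname{vol}K_0$ as long as the method runs.

After Step 2, none of the points just evaluated is interior to the new set. By Proposition 4 or Grünbaum's theorem, the volume is multiplied by at most $e^{-m}$. Step 2 is therefore performed at most $(n/m)\log(1/\sigma)$ times.

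For convex minimization, start from $B$, cut with subgradients, and return the best point evaluated. If $x^*$ is a minimizer, the set $x^*+\frac\varepsilon2(B-x^*)$ is retained until a point with error at most $\varepsilon$ is evaluated. The same volume argument applies. □

Theorems 1, 3 and 4 give the main result.

**Theorem 5.** *Assume (A). The optimal worst-case number of iterations of a deterministic $Q$-point method is*

$$\Theta\Big(\min\Big\{n,\ \frac{n^2}{\log^2(nQ)}\Big\}\log\frac1\varepsilon\Big)$$

*for each of the following tasks:*

1. *finding $x$ with $r(x)\le\varepsilon$ for $f\in\mathcal M_n$, when $\varepsilon\le n^{-7}$;*
2. *minimizing a convex 1-Lipschitz function over $B$ within $\varepsilon$, when $\varepsilon\le1/n$.*

### 5.4. Comparison to randomized smoothing

The following table lists iteration counts for convex minimization when $Q$ is a sufficiently large polynomial in $n$. The deterministic upper bounds are those of the subgradient and center of gravity methods [5].

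| | Ball, $\varepsilon=n^{-1/2}$ | Cube, $\varepsilon=1/32$ |
|---|---|---|
| Earlier lower bound | $\tilde\Omega(n^{1/2})$ [9] | $\tilde\Omega(n^{1/3})$ [6] |
| Deterministic lower bound, this paper | $\Omega(n)$ | $\tilde\Omega(n)$ |
| Deterministic upper bound, $Q=1$ | $O(n)$ | $O(n)$ |
| Randomized upper bound | $\tilde O(n^{2/3})$ [9] | $\tilde O(n^{1/3})$ [12] |

The randomized methods evaluate a convolution with a normal density by sampling. Theorems 1 and 2 show that no deterministic quadrature rule of polynomial size can replace this sampling and preserve their iteration bounds.

## 6. Summary and future research

This paper determines, up to constant factors, the high-accuracy iteration complexity of deterministic black-box methods for normalized Lipschitz monotone NCPs, for all $Q$ up to a small exponential in $n$. While $\log Q=O(\sqrt n)$, additional points and derivatives save only a constant factor over the center of gravity method. Beyond this threshold, the saving is of order $(\log Q)^2/n$. In particular, a bound of order $\sqrt n\log(1/\varepsilon)$ is attainable on this class only with $\exp(\Omega(n^{3/4}))$ points per iteration.

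Three questions are left for future work. The first is the complexity of the NCP when $\varepsilon>n^{-7}$. The second is the exact dependence on $Q$ for the cube at constant accuracy. The third is the cost of computing the sets of Proposition 4, since the upper bound here counts iterations only.
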